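# ON CONVERGENCE AND COMPLEXITY OF A GLOBAL SEARCH STRATEGY FOR PROBLEMS WITH SEVERAL REVERSE CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

For problems in $R^n$ with $m$ reverse convex constraints we construct resolving approximations of the level surfaces. The resulting strategy converges whenever the linearized problems can be solved and the infimum can be approached from strictly feasible points. For fixed $n\ge4$ and relative tolerance $\varepsilon\le m^{-7}$ it solves $O((m/\varepsilon)^{(n-1)/2})$ linearized problems, and this order is optimal. For $n=3$ the same holds up to a factor $1+\log m$.

## 1. Introduction

A local method for a reverse convex problem replaces each constraint by a supporting half-space. A global method has to decide which half-spaces to try, and its cost depends on how many trials are needed. We study this question for the problem ($x\in R^n$)

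$$f(x)\downarrow\min,\qquad x\in S,\quad g_j(x)\ge0,\quad j=1,\dots,m,\tag{P}$$

where the functions $g_j$ are convex.

For $m=1$, Strekalovsky [12, Theorem 4.3] proved that his global search strategy generates a minimizing sequence. That theorem assumes that a resolving approximation of the level surface is available at every iteration (assumption (HR)). It also requires a solver for a level problem (HU) and a Lipschitz estimate for a value function, and it gives no rate. Related convergence results are in [13, 14, 15], and [14] treats several d.c. constraints by an exact penalty. As far as we know, these results do not bound the number of linearized problems in terms of $m$ and the accuracy.

Estimates are known in neighboring settings. Pirani [9] bounds the number of cuts for smooth d.c. minimization by $O(\varepsilon^{-d/2})$, where $d\le n$ is a curvature dimension. Bunin [3] enumerates active sets, and Hildebrand and Göß [5] decompose structured reverse convex sets by hyperplanes. Covering the complement of obstacles by few convex sets is also a problem in robotics [1].

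For $m=1$, a resolving approximation of size $O(\varepsilon^{-(n-1)/2})$ follows easily from Dudley's theorem [4], and we claim no novelty for this case. For general $m$, the same construction applied to the graph of a sum of $m$ Lipschitz convex functions gives $O((m/\varepsilon)^{n/2})$. Thus merging the constraints costs a dimension.

We show that this loss can be avoided, and we determine the dependence on $m$. Our strategy is a modification of that in [12]. It needs neither (HR), nor (HU), nor the Lipschitz estimate, and it allows nonsmooth constraints. Let $n\ge4$ be fixed, and let $\varepsilon$ be the tolerance relative to the radius of the search region. The strategy solves

$$O\big((m/\varepsilon)^{(n-1)/2}\big)$$

linearized problems in each of two cases:

- the constraints are arbitrary and $\varepsilon\le m^{-7}$;
- every set $\{g_j\le0\}$ contains a ball of fixed radius near the search region, and $\varepsilon\le1/m$.

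A matching lower bound holds in both cases. For $n=3$ our upper bounds have an extra factor $1+\log m$.

Section 2 introduces the approximations, and Section 3 describes the strategy. The main result, Theorem 4.8, is proved in Section 4. Section 5 contains the lower bounds.

## 2. Resolving approximations and minimizing sequences

Throughout, $n\ge2$ and $B$ is the closed Euclidean unit ball. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $n$. Any further dependence of $C$ is shown by a subscript.

The functions $g_j:R^n\to R$ are convex, while $S$ and $f:S\to R$ are arbitrary. We assume that (P) is feasible and that its infimum $f_*$ is finite. Put $K_j=\{g_j\le0\}$, and exclude the degenerate cases $K_j=\emptyset$ and $K_j=R^n$. Our regularity assumption is

(W) $\quad f_*=\inf\{f(x)\mid x\in S,\ g_j(x)>0,\ j=1,\dots,m\}$.

The next lemma adapts part (2) of the proof of [12, Theorem 2.10]. For $m=1$ and differentiable $g_1$, its last hypothesis is condition (H1) of [12].

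**LEMMA 2.1.** *Let $S$ be convex and $f$ upper semicontinuous. Suppose that for every feasible $y$ there are $w\in S$ and $a_j\in\partial g_j(y)$ such that $\langle a_j,w-y\rangle>0$ whenever $g_j(y)=0$. Then (W) holds.*

*Proof.* For small $\alpha>0$ the point $y_\alpha=y+\alpha(w-y)\in S$ satisfies all constraints strictly, and $\limsup_{\alpha\downarrow0}f(y_\alpha)\le f(y)$. $\square$

Let $d_j$ be the distance to $K_j$. For $y\notin K_j$, let $v_j(y)$ be the projection of $y$ onto $K_j$, and set

$$\nu_j(y)=\frac{y-v_j(y)}{d_j(y)},\qquad \ell_j(y;x)=\langle\nu_j(y),x-v_j(y)\rangle .$$

The maps $v_j,\nu_j$ are continuous outside $K_j$. The function $\ell_j(y;\cdot)$ is the tangent of the convex function $d_j$ at $y$, so $\ell_j(y;\cdot)\le d_j$. For $0<\varepsilon\le R$ define

$$F(R,\varepsilon)=\{x\in RB\mid d_j(x)\ge\varepsilon\ \ \forall j\},\qquad f(R,\varepsilon)=\inf\{f(x)\mid x\in S\cap F(R,\varepsilon)\},$$

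with $\inf\emptyset=+\infty$. Comparing a feasible point with $f(R,\varepsilon)$ follows Tuy's idea of essential optimality [16].

*Definition 2.2.* (i) A *linearization* is a tuple $\ell$ of functions $\ell_j(x)=\langle\nu_j,x-v_j\rangle$, $j=1,\dots,m$, where $v_j\in\partial K_j$ and $\nu_j$ is an outer unit normal to $K_j$ at $v_j$.

(ii) A finite set $\mathcal A$ of linearizations is an *$(R,\varepsilon)$-resolving approximation* if for each $x\in F(R,\varepsilon)$ some $\ell\in\mathcal A$ satisfies $\min_j\ell_j(x)\ge\varepsilon/4$.

Here $g_j(v_j)=0$, and $\ell_j(x)\ge0$ implies $g_j(x)\ge0$. Unlike the resolving sets of [12], these approximations depend only on the constraints $g_j$.

**LEMMA 2.3.** *If $F(R,\varepsilon)$ is covered by $N$ compact convex sets on which all $d_j\ge\varepsilon/4$, then there is an $(R,\varepsilon)$-resolving approximation with at most $N$ elements.*

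*Proof.* For each nonempty set $Q$ of the cover, let $y_j$ minimize $d_j$ over $Q$. First-order optimality gives $\ell_j(y_j;x)\ge d_j(y_j)\ge\varepsilon/4$ on $Q$. $\square$

## 3. Global search strategy

The objective and the set $S$ enter only through the following assumption.

(HP) For every linearization $\ell$, every $\delta>0$ and every feasible $z$, one can find a feasible $z'$ with $f(z')\le f(z)$ and

$$f(z')\le\delta+\inf\{f(x)\mid x\in S,\ \ell_j(x)\ge\delta\ \ \forall j\}.\tag{3.1}$$

We call one application of (HP) a *linearized problem*. To carry it out, it suffices to solve to accuracy $\delta$ the problem

$$f(x)\downarrow\min,\qquad x\in S,\quad\ell_j(x)\ge0,\quad j=1,\dots,m,$$

and to keep $z$ if no better point is found. This is the subproblem of Rosen's local method [10]. It is convex when $f$ and $S$ are convex.

**Global search strategy.** Choose a feasible point $z^0$ and numbers $0<\varepsilon_k\le R_k$.

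*Step 0.* Put $k:=1$ and $z:=z^0$.

*Step 1.* If desired, improve $z$ by any local method that preserves feasibility.

*Step 2.* Construct an $(R_k,\varepsilon_k)$-resolving approximation $\mathcal A_k$ by Proposition 4.7 below.

*Step 3.* For each $\ell\in\mathcal A_k$ in turn, apply (HP) with $\delta=\varepsilon_k/4$ and put $z:=z'$.

*Step 4.* Put $z^k:=z$, increase $k$ by one and return to Step 1.

*Remark 3.1.* The hypotheses of [12, Theorem 4.3] imply (W) by Lemma 2.1. They also imply (HP). Indeed, there $m=1$ and $\gamma=|\nabla g_1(v_1)|>0$, so $g_1\ge\gamma\ell_1$. Assumption (HL) of [12] provides $u\in S$ with $f(u)\le f(z)$ and

$$\ell_1(u)+\delta/2\ge\sup\{\ell_1(x)\mid x\in S,\ f(x)\le f(z)\}.$$

If $\ell_1(u)<\delta/2$, then $z'=z$ satisfies (3.1). Otherwise $g_1(u)\ge\gamma\delta/2$. Assumption (FD) of [12] then provides, for a fixed $\mu_0>0$ and any $\tau>0$, a feasible point of value at most $f(u)-\mu_0g_1(u)+\tau$. Taking $\tau=\mu_0\gamma\delta/4$, we lower $f(z)$ by at least $\tau$ and repeat. Since $f_*>-\infty$, this ends after finitely many rounds.

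We now describe the construction behind Step 2. By a homothety we may take $R=1$. Put

$$\Delta\varphi(x,u)=\varphi(x+u)+\varphi(x-u)-2\varphi(x).$$

For a family $\Phi=(\varphi_1,\dots,\varphi_\mu)$ of convex 1-Lipschitz functions on $R^n$ and $0<\sigma\le1$, define

$$M^\Phi_\sigma(x)=\{u\mid |u|\le\sigma,\ \Delta\varphi_i(x,u)\le\mu\sigma^2\ \ \forall i\},\qquad t_\Phi(\sigma)=\min\{\sigma,\mu\sigma^2\}.$$

These symmetric convex sets are a functional variant of Macbeath regions [7]. See [2] for their use in covering a single convex body. We omit indices that are clear from the context.

The *cell* with center $y$ is $y+\frac12M(y)$. A set is *$(\Phi,\sigma)$-separated* if no two of its points each lie in the cell of the other. A *net* of a finite set is obtained by choosing a point, deleting the points of its cell, and repeating. A net is separated, and its cells cover the set.

Let $D=(d_1,\dots,d_m)$. Let $X$ consist of the points of the lattice $\frac{\varepsilon}{4\sqrt n}Z^n$ in $2B$ at which all $d_j\ge3\varepsilon/4$. Then $F(1,\varepsilon)\subset X+\frac\varepsilon8B$.

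**Refinement procedure.** Start with a set $X_0\subset X$. For $i=0,1,\dots$, while $X_i\ne\emptyset$, do the following.

1. Construct a $(D,2^{-i})$-net of $X_i$.
2. Call a center $y$ *$j$-bad* if its cell contains a point $x\in X_i$ with $\ell_j(y;x)<\varepsilon/2$.
3. For each center that is bad for no $j$, output the set $\operatorname{conv}\big(X_i\cap(y+\frac12M(y))\big)+\frac\varepsilon8B$.
4. Let $X_{i+1}$ consist of the points of $X_i$ outside the cells used in item 3.

On each output set we have $d_j\ge\ell_j(y;\cdot)\ge3\varepsilon/8$. When the procedure stops, these sets cover $X_0+\frac\varepsilon8B$. The procedure uses the constraints only through projections onto the sets $K_j$.

## 4. Convergence of global search strategy

We have to count the bad centers. There are $\lesssim\sigma^{1-n}$ cells along one convex surface, but summing this bound over $j$ loses a factor $m$. To recover it, we map the surface to a sphere and show that a bad cell accounts for a long path there.

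In the first three lemmas $\Phi$ and $\sigma$ are fixed, and $t=t_\Phi(\sigma)$. For $A\ge1$, call $x$ and $x'$ *$A$-close* if

$$A^{-1}M(x)\subset M(x')\subset AM(x),\qquad x'-x\in AM(x)\cap AM(x').$$

The *defect* of a convex function $\varphi$ on a segment is the maximum of $a\varphi(u)+(1-a)\varphi(u')-\varphi(au+(1-a)u')$ over points $u,u'$ of the segment and $a\in[0,1]$.

**LEMMA 4.1.** (i) *We have $\frac t2B\subset M_\sigma(x)$, and $a^2M_\sigma(x)\subset M_{a\sigma}(x)\subset M_\sigma(x)$ for $0<a\le1$.*

(ii) *If $x,x'$ are $A$-close and $x',x''$ are $A'$-close, then $x,x''$ are $2AA'$-close. If $|x-x'|\le At$, then $x,x'$ are $5A$-close.*

(iii) *Let $v=x'-x$, $|v|\le\sigma$ and $0<a\le1$. If each $\varphi_i$ has defect at most $\mu\sigma^2$ on $[x-av,x'+av]$, then $x,x'$ are $(6/a)$-close. In particular, every point of a cell is 6-close to its center.*

(iv) *Let $E$ be a symmetric convex body. A separated set has at most $(1+4/a)^n$ points $y\in c+E$ with $M(y)\supset aE$. In particular, it has $\lesssim_A1$ points that are $A$-close to a given point.*

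*Proof.* The function $\Delta\varphi_i(x,\cdot)$ is convex, vanishes at zero and is at most $2|\cdot|$. This gives (i). The first part of (ii) follows from the definition. The second follows from (i) and the inequality $|\Delta\varphi_i(x,u)-\Delta\varphi_i(x',u)|\le4|x-x'|$.

In (iii), the second differences with step $av$ at $x$ and $x'$ are at most $2\mu\sigma^2$. Hence $\frac a2v\in M(x)\cap M(x')$. Put $x''=x'+av$ and $b=a/(1+a)\ge a/2$, so that $x'\pm bu=b(x\pm u)+(1-b)x''$. For $u\in M(x)$, convexity gives

$$\Delta\varphi_i(x',bu)\le b\,\Delta\varphi_i(x,u)+2\big[b\varphi_i(x)+(1-b)\varphi_i(x'')-\varphi_i(x')\big]\le3\mu\sigma^2 .$$

Thus $\frac a6M(x)\subset M(x')$, and the same holds with $x,x'$ exchanged. For the last assertion of (iii), take $a=1$ and use

$$0\le\varphi_i(x+u)-\varphi_i(x)-\langle q,u\rangle\le\Delta\varphi_i(x,u),\qquad q\in\partial\varphi_i(x).\tag{4.1}$$

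In (iv), the sets $y+\frac a4E$ are disjoint and lie in $c+(1+\frac a4)E$, so we may compare volumes. For points $A$-close to $c$, take $E=AM(c)$ and $a=A^{-2}$. $\square$

Now put

$$\Psi(x)=\frac1\mu\sum_{i=1}^\mu\varphi_i(x)+4|x|^2,\qquad h=\frac{\sigma^2}{3n+3}.$$

Let $p(z)$ be the centroid of the approximate subdifferential

$$\partial_h\Psi(z)=\{q\mid\Psi^*(q)+\Psi(z)-\langle q,z\rangle\le h\}.$$

The conjugate $\Psi^*$ is finite, and the left side of this inequality has minimum $0<h$. So the set is a convex body, and equality holds only on its boundary. Its elements have norm at most $8|z|+6$. By dominated convergence, $p$ is continuous. Adding two approximate subgradient inequalities gives

$$\langle p(z)-p(z'),z-z'\rangle\ge-2h.\tag{4.2}$$

We use three classical facts.

- A convex body $Q$ with centroid $p$ contains $p-(Q-p)/n$ (Minkowski; see [11]).
- A convex body lies between an ellipsoid and its concentric $n$-fold enlargement. For a body symmetric about the origin, the ellipsoid can be centered there and the factor $\sqrt n$ suffices (John; see [11]).
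- $\max\{\langle q,v\rangle\mid q\in\partial_h\Psi(z)\}=\inf_{\tau>0}[\Psi(z+\tau v)-\Psi(z)+h]/\tau$ (see [6, Chapter XI]).

**LEMMA 4.2.** *If $\langle p(z')-p(z),z'-z\rangle\le h$, then $z$ and $z'$ are $A_0$-close, where $A_0=12(3n+2)$.*

*Proof.* Put $v=z'-z$, $k=3n+2$ and $a=1/(2k)$. Define

$$\psi(\tau)=\Psi(z+\tau v)-(1-\tau)\Psi(z)-\tau\Psi(z'),\qquad\alpha(q)=\langle q,v\rangle-\Psi(z')+\Psi(z).$$

The function $\psi$ is convex, vanishes at 0 and 1, and is nonnegative outside $[0,1]$. We have $\alpha\le h$ on $\partial_h\Psi(z)$ and $\alpha(p(z'))\ge-h$. By hypothesis, $\alpha(p(z))\ge-2h$.

By Minkowski's theorem, each $q\in\partial_h\Psi(z)$ equals $(n+1)p(z)-n\tilde q$ for some $\tilde q\in\partial_h\Psi(z)$. Therefore

$$\alpha(q)\ge-kh\qquad\forall q\in\partial_h\Psi(z).$$

Taking an exact subgradient, we get $\psi\ge-kh$ on $[0,1]$.

The support function formula gives $\inf_{\tau>0}(\psi(-\tau)+h)/\tau\le kh$. Choose $\tau>0$ with $\psi(-\tau)+h\le2kh\tau$. Then $\tau\ge a$, and $\psi(-a)\le(a/\tau)\psi(-\tau)\le h$. Exchanging $z$ and $z'$, we also get $\psi(1+a)\le h$.

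Thus $\Psi$ has defect at most $(k+1)h=\sigma^2$ on $[z-av,z'+av]$, and so has each of its convex summands. The summand $4|x|^2$ yields $|v|\le\sigma$. Lemma 4.1(iii) completes the proof. $\square$

The map $Y$ in the next proof combines Dudley's projection onto a sphere [4] with Minty's parametrization of a monotone graph [8].

**LEMMA 4.3.** *Let $\mathcal N\subset2B$ be separated, and let $K$ be closed and convex.*

(i) *Let $E$ be a symmetric convex body, $c,p_0\in R^n$ and $\beta\ge\sigma^2$. Suppose each $y\in\mathcal N$ is $A$-close to a point $z\in\partial K\cap(c+E)$ with $|\langle p(z)-p_0,u\rangle|\le\beta$ for all $u\in E$. Then*

$$|\mathcal N|\lesssim_A(\beta/\sigma^2)^{(n-1)/2}.$$

(ii) *Let $\eta\ge\sigma^2$ and $\theta>0$. Suppose that for each $y\in\mathcal N$ there is a continuous path $(z_\tau,\nu_\tau)$, $0\le\tau\le1$, where $z_\tau\in\partial K$ is $A$-close to $y$ and $\nu_\tau$ is an outer unit normal at $z_\tau$. Suppose also that*

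$$\langle\nu_1-\nu_0,z_1-z_0\rangle\ge\eta,\qquad|z_1-z_0|\le\theta .$$

*Then $|\mathcal N|\lesssim_A\sigma^{2-n}\theta/\eta$.*

*Proof.* (i) Choose a linear map $U$ with $\sqrt\beta B\subset UE\subset\sqrt{n\beta}B$. For each of the points $z$ take an outer normal $\nu$ and put

$$Y=U(z-c)+U^{-\top}(p(z)-p_0+\lambda\nu).$$

Since $|U^{-\top}(p(z)-p_0)|\le\sqrt\beta$, we can choose $\lambda\ge0$ so that $|Y|=(\sqrt n+1)\sqrt\beta$. For two such points $\langle\nu,z-z'\rangle\ge0$ and $\langle\nu',z'-z\rangle\ge0$. Hence

$$\langle p(z)-p(z'),z-z'\rangle\le\langle Y-Y',U(z-z')\rangle-|U(z-z')|^2\le\tfrac14|Y-Y'|^2.\tag{4.3}$$

Cover the sphere by $\lesssim(\beta/\sigma^2)^{(n-1)/2}$ pieces of diameter at most $2\sqrt h$. By (4.3) and Lemma 4.2, points with images in the same piece are $A_0$-close. By Lemma 4.1(ii) and (iv), each piece corresponds to $\lesssim_A1$ elements of $\mathcal N$.

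(ii) All paths lie in $(2+A)B$, so $|z+p(z)|\le C$ on them, where $C=C(n,A)$. Put $Y=z+p(z)+\lambda\nu$, where $\lambda$ is the unique positive number for which $|Y|=C+1$. Then $\lambda\ge1$, and $Y$ is continuous along each path. Inequality (4.3) holds with $U$ the identity. So the sphere is covered by $\lesssim_A\sigma^{1-n}$ pieces of diameter at most $2\sqrt h$, each meeting the images of $\lesssim_A1$ paths.

For the ends of one path, $\lambda\ge1$ and (4.2) give

$$\langle Y_1-Y_0,z_1-z_0\rangle\ge\eta-2h\ge\eta/2 .$$

The image of the path is therefore a connected set of diameter at least $\eta/(2\theta)$. Projecting it onto a line shows that it meets at least $\eta/(4\theta\sigma)$ pieces. Counting the incidences of paths and pieces proves (ii). $\square$

Return to the refinement procedure. Fix an index $j$ and a level $\sigma=2^{-i}$, and put $t=t_D(\sigma)$, so that $\sigma^2\le t\le\sigma$. For each $j$-bad center $y$, choose one point $x$ as in item 2 of the procedure. Write

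$$d=d_j,\quad\ell=\ell_j(y;\cdot),\quad\ell'=\ell_j(x;\cdot),\quad\nu=\nu_j(y),\quad\nu'=\nu_j(x).$$

**LEMMA 4.4.** *For every $j$-bad center,*

$$\varepsilon\le4t,\quad d(x),d(y)\le6t,\quad\ell(x)\ge-t,\quad\ell'(y)\ge-6t,\quad\langle\nu'-\nu,x-y\rangle\ge\varepsilon/4.\tag{4.4}$$

*The number of $j$-bad centers at level $\sigma$ is $\lesssim\sigma^{1-n}$.*

*Proof.* Put $\hat x=2x-y\in y+M(y)$. Since $\Delta d(y,\cdot)\le2t$ on $M(y)$, inequality (4.1) gives $d(\hat x)-\ell(\hat x)\le2t$ and $d(x)-\ell(x)\le t$. Also $\ell(x)<\varepsilon/2\le\frac23d(x)$. Hence

$$\varepsilon/4\le d(x)/3\le d(x)-\ell(x)\le t,$$

and $-t\le\ell(x)\le2t$. Next,

$$0\le d(\hat x)\le2\ell(x)-d(y)+2t\le6t-d(y).$$

Thus $d(y)\le6t$, and $\ell'(y)=2d(x)-\ell'(\hat x)\ge-6t$. Finally,

$$\langle\nu'-\nu,x-y\rangle=[d(x)-\ell(x)]+[d(y)-\ell'(y)]\ge\varepsilon/4 .$$

The center $y$ is 30-close to $v_j(y)\in\partial K_j\cap8B$. The count follows from Lemma 4.3(i) with $E=8B$, $c=p_0=0$ and a constant $\beta$. $\square$

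Call a $j$-bad center *blunt* if $\langle\nu,\nu'\rangle\ge0$, and *sharp* otherwise. For $\rho>0$ and $u\notin K_j$, put

$$\pi_\rho(u)=v_j(u)+\rho\nu_j(u).$$

This is a boundary point of $K_j+\rho B$ with outer normal $\nu_j(u)$, and $|\pi_\rho(u)-u|=|\rho-d(u)|$.

**LEMMA 4.5.** *The number of blunt $j$-bad centers at level $\sigma$ is*

$$\lesssim\min\{\sigma^{1-n},\ \sigma^{3-n}/\varepsilon\}.\tag{4.5}$$

*Proof.* By Lemma 4.4 we may assume $\sigma^2\le\varepsilon/4$. Consider the polygonal path through $y$, $y+2t\nu$, $x+2t\nu$, $x$. It avoids $K_j$, because $\ell>0$ on its first two segments and $\ell'>0$ on the third. Along it $d\le8t$.

Apply $\pi_\rho$ with $\rho=6t$. The resulting path stays within $8t$ of $[y,x]$. By Lemma 4.1, its points are $A$-close to $y$ for an absolute constant $A$. Its ends satisfy

$$z_1-z_0=x-y+(\rho-d(x))\nu'-(\rho-d(y))\nu .$$

By (4.4), $|z_1-z_0|\le13\sigma$ and $\langle\nu'-\nu,z_1-z_0\rangle\ge\varepsilon/4$. Now use Lemma 4.3(ii) with $K=K_j+\rho B$. $\square$

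**LEMMA 4.6.** *Suppose $K_j\cap3B$ contains a ball of radius $r\in(0,1]$. Then the number of sharp $j$-bad centers at level $\sigma$ is*

$$\lesssim\sigma^{2-n}\min\{r^{-n-2},\ (m/r)^{1/2}\}.\tag{4.6}$$

*Proof.* (1) Let a family $\Phi$ and a level $s\in(0,1]$ satisfy $t':=t_\Phi(s)\ge t/r$. We show that any $(\Phi,s)$-separated set of these sharp centers has $\lesssim s^{2-n}$ elements.

If $t>r/12$, then $t'>1/12$ and the set has $\lesssim1$ elements by Lemma 4.1(i) and (iv). So let $t\le r/12$, and let $c_0$ be the center of the given ball. Since $\ell(c_0),\ell'(c_0)\le-r$, (4.4) gives

$$\ell(y)-\ell(c_0)\ge r,\qquad\ell'(y)-\ell'(c_0)\ge r/2.$$

Hence the point $w=y+(14t/r)(y-c_0)$ satisfies

$$\ell(w)>0,\quad\ell'(w)>0,\quad|w-y|\le70t',\quad d(w)\le76t'.$$

Put $\rho=7600t'\ge s^2$. The polygonal path through $w+\rho\nu$, $w$, $w+\rho\nu'$ avoids $K_j$. Let $q=\nu_j(w+\rho\nu)$ and $q'=\nu_j(w+\rho\nu')$. We have

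$$d(w)\ge d(w+\rho\nu)-\rho\langle q,\nu\rangle\ge\rho(1-\langle q,\nu\rangle),$$

so $|q-\nu|^2\le1/50$. Likewise $|q'-\nu'|^2\le1/50$. Since $|\nu-\nu'|>\sqrt2$, it follows that $|q-q'|\ge1$.

The image of this path under $\pi_\rho$ stays within $3\rho$ of $y$. Its points are therefore $A$-close to $y$ with respect to $(\Phi,s)$, for an absolute constant $A$. Its ends satisfy $|z_1-z_0|\le6\rho$ and

$$\langle q'-q,z_1-z_0\rangle\ge\rho|q'-q|^2\ge\rho.$$

Lemma 4.3(ii) proves the claim.

(2) We prove the first bound in (4.6). If $\sigma>r$, it follows from Lemma 4.4. Otherwise take $\Phi=D$ and $s=\sigma/r$, so that $t_D(s)\ge t/r$. By part (1), a $(D,s)$-net of the sharp centers has $\lesssim s^{2-n}$ points.

For $y$ in the cell of such a point $c$, Lemma 4.1(i) and (iii) give $M_\sigma(y)\supset\frac{r^2}6M_s(c)$. By Lemma 4.1(iv), this cell contains $\lesssim r^{-2n}$ centers of level $\sigma$. The total is $\lesssim\sigma^{2-n}r^{-n-2}$.

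(3) Put $s=(48t/r)^{1/2}\ge\sigma$. Since $t\le m\sigma^2$, the second bound will follow from the estimate $\lesssim s\sigma^{1-n}$. For $s>1$ this is given by Lemma 4.4.

Let $s\le1$, and let $\Phi$ consist of the single function $\bar d=\frac1m\sum_k d_k$. Then $t_\Phi(s)=s^2$, and part (1) covers the sharp centers by $\lesssim s^{2-n}$ cells $c+\frac12E$, where $E=M_s^\Phi(c)\supset24tB$. For a center $y$ in such a cell, the point $z=v_j(y)$ lies in $c+\frac34E$.

Take $\Psi=\bar d+4|\cdot|^2$, $h$ and $p$ as defined for $(D,\sigma)$, and let $p_0\in\partial\Psi(c)$. By (4.1), the function $\tilde\Psi=\Psi-\Psi(c)-\langle p_0,\cdot-c\rangle$ takes values in $[0,9s^2]$ on $c+E$. Hence, for $u\in E$,

$$\langle p(z)-p_0,\pm u/4\rangle\le\tilde\Psi(z\pm u/4)-\tilde\Psi(z)+h\le10s^2 .$$

Recall that $y$ and $z$ are 30-close with respect to $(D,\sigma)$. By Lemma 4.3(i) with $\beta=40s^2$, the cell contains $\lesssim(s/\sigma)^{n-1}$ sharp centers. Multiplying by $s^{2-n}$ finishes the proof. $\square$

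Put $\Lambda=1$ for $n\ge4$ and $\Lambda=1+\log m$ for $n=3$. For $0<r\le1$, consider the condition

($B_r$) every set $K_j\cap3RB$ contains a ball of radius $rR$.

**PROPOSITION 4.7.** *Let $0<\varepsilon\le R$ and $L=(mR/\varepsilon)^{1/2}$. One can construct an $(R,\varepsilon)$-resolving approximation whose size $N$ satisfies:*

(i) $N\lesssim mL^{n-1}$;

(ii) $N\lesssim\Lambda L^{n-1}+mr^{-n-2}L^{n-2}$, *if $n\ge3$ and ($B_r$) holds;*

(iii) $N\lesssim\Lambda L^{n-1}+m^4L^{n-2}$, *if $n\ge3$.*

*Proof.* Take $R=1$. We give two covers to which Lemma 2.3 applies, and use the smaller one. The first is the output of the refinement procedure with $X_0=X$.

(i) By (4.4), bad centers occur only when $m\sigma^2\ge\varepsilon/4$, that is, when $\sigma\ge1/(2L)$. So the procedure stops.

At level $\sigma=1$ there are $\lesssim1$ centers. Each center of level $\sigma/2$ lies in the cell of a bad center of level $\sigma$. By Lemma 4.1(i) and (iii), the two are 24-close at level $\sigma/2$. So each bad center gives rise to $\lesssim1$ new centers, and

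$$N\lesssim1+\sum_{j=1}^m\ \sum_{\sigma=2^{-i}\ge1/(2L)}\#\{j\text{-bad centers at level }\sigma\}.\tag{4.7}$$

Lemma 4.4 now gives (i).

(ii) Sum (4.5) over $j$ and $\sigma$. The levels $\sigma\ge\sqrt\varepsilon$ contribute $\lesssim m\varepsilon^{-(n-1)/2}\le L^{n-1}$. The remaining levels contribute

$$\lesssim\frac m\varepsilon\sum_{1/(2L)\le\sigma<\sqrt\varepsilon}\sigma^{3-n}\lesssim\Lambda L^{n-1},$$

since the sum is geometric for $n\ge4$ and has $\lesssim1+\log m$ terms for $n=3$. By Lemma 4.6, the sharp centers contribute

$$\lesssim m\min\{r^{-n-2},(m/r)^{1/2}\}L^{n-2}.\tag{4.8}$$

This proves (ii).

(iii) If $m=1$ or $\varepsilon\ge m^{-5}$, the assertion follows from (i). Otherwise $7m\varepsilon<1$. Put $r=m^2\varepsilon<1$, and call an index $j$ *thin* if $K_j\cap3B$ contains no ball of radius $r$. Let $F'$ consist of the points of $F(1,\varepsilon)$ with $d_j\le7m\varepsilon$ for some thin $j$.

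To cover $F(1,\varepsilon)\setminus F'$, run the procedure on

$$X_0=\{x\in X\mid d_j(x)>6m\varepsilon\text{ for all thin }j\}.$$

For thin $j$, (4.4) excludes $j$-bad centers at levels $\sigma<\sqrt\varepsilon$. At the other levels, Lemma 4.4 bounds the number of all $j$-bad centers by (4.5). For the remaining indices Lemmas 4.5 and 4.6 apply, and (4.8) is at most $m(m/r)^{1/2}L^{n-2}=L^{n-1}$. So (4.7) gives $\lesssim\Lambda L^{n-1}$ sets.

It remains to cover $F'$. For thin $j$, John's theorem places $K_j\cap3B$ within distance $nr$ of a hyperplane (this is obvious if the set has no interior). Hence $F'$ lies in at most $m$ slabs of half-width $nr+7m\varepsilon\lesssim m^2\varepsilon$. It is therefore covered by the $\varepsilon/8$-neighborhoods of $\lesssim m^3$ hyperplanes.

Fix one such hyperplane $H$, and put $K_k'=\{x\in H\mid d_k(x)\le\varepsilon/2\}$ for $k=1,\dots,m$. Project onto $H$ the points of $F'$ that lie within $\varepsilon/8$ of it. The projections belong to a unit ball of $H$ and are at distance at least $3\varepsilon/8$ from every nonempty $K_k'$.

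The construction of part (i), in dimension $n-1$, covers them by $\lesssim mL^{n-2}$ compact convex sets disjoint from all $K'_k$. (If all $K_k'$ are empty, the ball itself will do.) On these sets $d_k>\varepsilon/2$. After adding $\frac\varepsilon8B$, they cover the original points and still satisfy $d_k\ge\varepsilon/4$. Altogether $F'$ needs $\lesssim m^4L^{n-2}$ sets. $\square$

**THEOREM 4.8.** *Let (HP) hold, and let $\{z^k\}$ be generated by the strategy of Section 3 from any feasible point.*

(a) *The points $z^k$ are feasible, the values $f(z^k)$ do not increase, and*

$$f(z^k)\le f(R_k,\varepsilon_k)+\varepsilon_k/4.\tag{4.9}$$

*If (W) holds, $R_k\to\infty$ and $\varepsilon_k\to0$, then $f(z^k)\to f_*$. If in addition $S$ is closed and $f$ is lower semicontinuous, every cluster point is a global solution of (P).*

(b) *Let $R_k=R$ and $\varepsilon_k=2^{-k}R$. The number $T_k$ of linearized problems in the first $k$ iterations always satisfies*

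$$T_k\lesssim m\,(mR/\varepsilon_k)^{(n-1)/2}.\tag{4.10}$$

*If $n\ge3$ and $\varepsilon_k\le Rm^{-7}$, then*

$$T_k\lesssim\Lambda\,(mR/\varepsilon_k)^{(n-1)/2}.\tag{4.11}$$

*If $n\ge3$ and ($B_r$) holds, then (4.11), with an additional factor $r^{-n-2}$, is valid for all $\varepsilon_k\le R/m$.*

(c) *In the setting of* (b), *let $n\ge3$, $\varepsilon_k\le Rm^{-7}$ and $f(R,\varepsilon_k)\le f_*+\kappa\varepsilon_k$. Then*

$$f(z^k)-f_*\lesssim(\kappa+1)\,R\,m\,(\Lambda/T_k)^{2/(n-1)}.\tag{4.12}$$

*Proof.* (a) Feasibility and monotonicity follow from (HP). If $x\in S\cap F(R_k,\varepsilon_k)$, then some $\ell\in\mathcal A_k$ has $\min_j\ell_j(x)\ge\varepsilon_k/4$. By (3.1), $f(z^k)\le f(x)+\varepsilon_k/4$. This proves (4.9).

Let $R_k\to\infty$ and $\varepsilon_k\to0$. Every $x\in S$ with all $g_j(x)>0$ belongs to $F(R_k,\varepsilon_k)$ for large $k$. Thus $f_*\le\lim f(z^k)\le f(x)$, and (W) gives $f(z^k)\to f_*$. Under the additional assumptions, a cluster point is feasible and has value at most $f_*$.

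(b) Sum the bounds of Proposition 4.7 over $L_i=(2^im)^{1/2}$, $i\le k$. The sums are geometric, so the same bounds hold for $T_k$ with $L=L_k$. It remains to note that $\varepsilon_k\le Rm^{-7}$ means $L_k\ge m^4$, and that $\varepsilon_k\le R/m$ means $L_k\ge m$.

(c) Solve (4.11) for $\varepsilon_k$ and substitute the result into (4.9). $\square$

By Remark 3.1, part (a) yields a minimizing sequence under the hypotheses of [12, Theorem 4.3] with (HR), (HU) and the value function estimate removed. The constant in (4.11) depends only on $n$. The number $T_k$ does not include the work of constructing the approximations, which is independent of $f$ and $S$.

## 5. Lower bounds

Put $G=\{x\mid g_j(x)\ge0\ \forall j\}$.

**THEOREM 5.1.** *For every $n\ge2$ there is $c_n>0$ with the following property. For $m\ge1$ and $0<\varepsilon\le c_n/m$, there are convex functions $g_1,\dots,g_m$ satisfying ($B_{1/24}$) with $R=1$, and a number $N\gtrsim(m/\varepsilon)^{(n-1)/2}$, such that:*

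(a) *Any family of convex subsets of $G$ whose union comes within $\varepsilon$ of each point of $F(1,\varepsilon)$ has at least $N$ members. In particular, every $(1,\varepsilon)$-resolving approximation has at least $N$ elements.*

(b) *Let $S=B$. Consider an adaptive randomized method that knows the $g_j$ and makes at most $T$ queries, each revealing $f$ on a chosen convex subset of $G$. Suppose that for every 1-Lipschitz $f$ it returns, with probability at least $1/2$, a feasible $z$ with $f(z)<f_*+\varepsilon$. Then $T\ge N/2-1$.*

*Proof.* We construct points $x^1,\dots,x^N\in F(1,\varepsilon)$ such that no convex subset of $G$ meets two of the balls $x^i+\varepsilon B$. Write $x=(u,\xi)\in R^{n-1}\times R$ and $\omega(x)=\xi+|u|^2$. Take $c_n\le1/96$ sufficiently small.

(1) Let $m\ge n-1$. Put $k=\lfloor m/(n-1)\rfloor$ and $s=(96\varepsilon/k)^{1/2}$, so that $ks\le1$. For $a=0,\dots,k-1$, let $q_a$ be the piecewise linear interpolant of $\tau^2$ at the nodes $(a+kZ)s$. Take the constraints

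$$g_{l,a}(x)=\omega(x)+q_a(u_l)-u_l^2,\qquad l=1,\dots,n-1,\quad a=0,\dots,k-1,$$

repeating some of them to obtain exactly $m$. They are convex and 6-Lipschitz on $2B$. Their values at $(0,-1/2)$ are at most $-1/4$, which gives ($B_{1/24}$).

Between consecutive nodes $\tau_-,\tau_+$ we have $q_a(\tau)-\tau^2=(\tau-\tau_-)(\tau_+-\tau)$. For $\tau\in(Z+\frac12)s$ this is at least $ks^2/4=24\varepsilon$. Let the $x^i$ be the points

$$(u,-|u|^2-12\varepsilon),\qquad u\in\big((Z+\tfrac12)s\big)^{n-1},\quad|u|\le1/2 .$$

There are $\gtrsim s^{1-n}\gtrsim(m/\varepsilon)^{(n-1)/2}$ of them. All constraints are at least $12\varepsilon$ at these points, so they lie in $F(1,\varepsilon)$.

On each ball $x^i+\varepsilon B$ we have $\omega\le-6\varepsilon$. By convexity the same is true on any segment joining two different balls. Since $\varepsilon<s/2$, such a segment contains a point with $u_l\in sZ$ for some $l$. This coordinate is a node of some $q_a$. At that point $g_{l,a}=\omega<0$, so the segment leaves $G$.

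(2) If $m<n-1$, take all $g_j=\omega$ and $s^2=96\varepsilon$. Use the points $(u,12\varepsilon-|u|^2)$ with $u\in sZ^{n-1}$ and $|u|\le1/2$. At the midpoint of a segment joining two different balls, $\omega\le12\varepsilon-s^2/4+6\varepsilon<0$. The other properties follow as in part (1).

(3) A family as in (a) must meet all $N$ balls, and each member meets at most one. For a resolving approximation, apply this to the sets $\{x\mid\min_j\ell_j(x)\ge0\}$.

For (b), take $f_i(x)=\min\{|x-x^i|,\varepsilon\}$, for which $f_*=0$. Fix the random choices of the method and run it on $f\equiv\varepsilon$. Its queries and its output meet at most $T+1$ balls. For every other $i$, the run on $f_i$ is identical and fails. Averaging over $i$ and the random choices gives $(T+1)/N\ge1/2$. $\square$

*Remark 5.2.* The objectives $f_i$ satisfy $f(1,\varepsilon')\le f_*+\varepsilon'$ for all $\varepsilon'\in(0,1]$: use the point $x^i$ if $\varepsilon'\le\varepsilon$, and $(0,1)$ otherwise. So for $n\ge4$ the order $mT^{-2/(n-1)}$ in (4.12) is optimal for methods of the kind described in (b).

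These objectives are continuous, as in [12], but not convex. Part (a) gives the same lower bound for the convex objectives $|x-a|$ when the subproblems are chosen before $f$ is known. We claim no lower bound for adaptive methods restricted to convex objectives.

*Example 5.3.* Some restriction on $\varepsilon$ or on the constraints is necessary in (4.11). Let $m\ge n$, $k=\lfloor m/n\rfloor$, $s=1/(k\sqrt n)$ and $\varepsilon\le s/4$. Take the constraints

$$|x_l-as|-\varepsilon\ge0,\qquad l=1,\dots,n,\quad a=0,\dots,k-1.$$

The $k^n$ points with coordinates $(a+\frac12)s$ belong to $F(1,\varepsilon)$ and lie in different components of $G$. Hence every resolving approximation has $\gtrsim m^n$ elements. Thus (4.10) is sharp for $\varepsilon$ of order $1/m$, and the exponent 7 cannot be replaced by a number smaller than $(n+1)/(n-1)$.

## 6. Conclusion

For problem (P) in fixed dimension, with $\varepsilon$ the relative tolerance, we have

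(i) constructed resolving approximations for arbitrary convex functions $g_1,\dots,g_m$;

(ii) proved convergence of the resulting strategy under (HP) and (W);

(iii) shown that for $n\ge4$ the optimal worst-case size of these approximations has order $(m/\varepsilon)^{(n-1)/2}$, both for $\varepsilon\le m^{-7}$ and, under ($B_r$) with fixed $r\le1/24$, for $\varepsilon\le1/m$.

For $n=3$ a logarithmic gap remains. For $n=2$, and for arbitrary constraints with $m^{-7}<\varepsilon\le1/m$, the upper and lower bounds may differ by a factor of order $m$.
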